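\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{dfn}{Definition}[section]
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{cor}[dfn]{Corollary}
\theoremstyle{definition}
\newtheorem{asm}[dfn]{Assumption}
\newtheorem{rem}[dfn]{Remark}
\newtheorem{exm}{Example}[section]
\newtheorem{alg}{Algorithm}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\newcommand{\En}{\mathcal E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Uniformly Continuous Extension of Monotone Operators beyond the Feasible Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We determine which monotone mappings on a bounded set extend to the whole space as monotone mappings that are uniformly continuous on bounded sets. The criterion involves only averages of the given values. It holds in every superreflexive Banach space, in particular in Hilbert spaces and in $L^p$, $1<p<\infty$. In Hilbert space we add a dimension-free estimate and show that it is optimal up to a logarithm. For variational inequalities, it follows that every uniformly continuous monotone cost operator on a bounded uniformly convex feasible set can be extended. A compact convex feasible set has this property exactly when no supporting hyperplane meets it in more than one point.
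\end{abstract}

\section{Introduction}

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$, and let $F:C\to H$ be monotone. The variational inequality VI$(F,C)$ asks for $x\in C$ with
\[
\ip{F(x)}{y-x}\ge0\qquad\forall y\in C .
\]
Only the values of $F$ on $C$ enter this problem. Inertial methods, however, evaluate $F$ at the point
\[
w_n=x_n+\alpha_n(x_n-x_{n-1}),
\]
which can leave $C$ even when $x_n$ and $x_{n-1}$ are feasible. Shehu and Iyiola \cite{SI} study such a method for monotone operators that are uniformly continuous on bounded sets, and their analysis uses monotonicity at $w_n$. They take $C$ affine, so that it is stable under extrapolation, and they remark that closed convex sets can also be treated. The usual alternative is to assume that $F$ is monotone and uniformly continuous on all of $H$. This raises a basic question: \emph{when can a given $F$ be extended so as to have both properties?}

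Each property alone is well understood. Monotone mappings have monotone extensions, possibly discontinuous, by the theorems of Minty \cite{Minty62} and Debrunner and Flor \cite{DF}; see \cite{BW,CSS} for explicit and invariant versions. Lipschitz mappings, H\"older mappings and bounded uniformly continuous mappings between Hilbert spaces extend within their class \cite{Kir,GZ,Minty70}, but monotonicity may be lost.

Much less is known about the two together. Ryu, Taylor, Bergeling and Giselsson \cite[Prop.~3]{Ryu} gave monotone data on three points with no monotone Lipschitz extension. Rubbens, Hendrickx and Taylor \cite{RHT} derived stronger necessary conditions for such interpolation. For gradients of convex functions, with the function values also prescribed, extension criteria are due to Azagra and Mudarra \cite{AM} and Azagra, Le Gruyer and Mudarra \cite{ALM}. They rely on convex envelopes of a potential, and a general monotone operator has no potential.

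The obstruction found in \cite{Ryu} already occurs for a polynomial operator on a box.

\begin{exm}\label{ex:box}
Let $C=[-1,1]\times[0,1]$ and $F(s,h)=(2hs,-s^2)$. Then
\begin{equation}\label{eq:box}
\ip{F(s,h)-F(s',h')}{(s,h)-(s',h')}=(h+h')(s-s')^2,
\end{equation}
so $F$ is monotone on $C$. Let $G=(G_1,G_2)$ be a monotone extension and $t>0$. Adding the monotonicity inequalities between $(0,-t)$ and $(\pm1,0)$ gives $G_2(0,-t)\le-1$. Since $G_2(0,0)=0$, every monotone extension is discontinuous at the origin.
\end{exm}

Our aim is to answer the question for arbitrary bounded domains. For a finitely supported probability measure $\mu$ on the domain of $F$, put
\begin{equation}\label{eq:bary}
x_\mu=\int x\,d\mu,\qquad u_\mu=\int F\,d\mu,\qquad
\Cov\mu=\int\ip{F(x)-u_\mu}{x-x_\mu}\,d\mu .
\end{equation}
Theorem~\ref{thm:main} states that a bounded monotone $F$ has a monotone extension, uniformly continuous on bounded sets, \emph{if and only if}
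\begin{equation}\label{eq:crit}
\|x_{\mu_n}-x_{\nu_n}\|+\Cov\mu_n+\Cov\nu_n\to0
\quad\Longrightarrow\quad \|u_{\mu_n}-u_{\nu_n}\|\to0 .
\end{equation}
The domain need not be convex or closed, and $H$ may be replaced by any superreflexive Banach space. We know of no published characterization of this class, even in the plane. Theorem~\ref{thm:quant} is a quantitative form in Hilbert space, and Theorem~\ref{thm:sharp} shows that it is optimal up to a logarithm.

The paper is arranged as follows. Section~\ref{sec:pre} contains definitions and the necessity of \eqref{eq:crit}. Section~\ref{sec:method} describes the extension method, and Section~\ref{sec:analysis} proves that it succeeds. Section~\ref{sec:ex} treats compact domains, feasible sets and optimality. Section~\ref{sec:final} lists what remains open.

\section{Preliminaries}\label{sec:pre}

Throughout, $X$ is a real Banach space, $E\subset X$ is nonempty and $F:E\to X^*$. Extensions are single-valued. Measures are finitely supported probability measures on $E$ unless we say otherwise. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants.

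\begin{dfn}
The mapping $F$ is called
\begin{itemize}
\item[\rm(a)] \emph{monotone} if $q(x,y):=\ip{F(x)-F(y)}{x-y}\ge0$ for all $x,y\in E$;
\item[\rm(b)] \emph{barycentrically continuous} if for every $\varepsilon>0$ there is $\delta\in(0,1]$ such that $\|u_\mu-u_\nu\|\le\varepsilon$ whenever $\|x_\mu-x_\nu\|$, $\Cov\mu$ and $\Cov\nu$ are all at most $\delta$.
\end{itemize}
\end{dfn}

We have $\Cov\mu=\frac12\iint q\,d\mu\,d\mu$. For monotone $F$ this is nonnegative, so (b) is the same as \eqref{eq:crit}. Restricted to point masses, (b) is uniform continuity.

A space is superreflexive exactly when it has an equivalent norm that is both uniformly convex and uniformly smooth \cite[App.~A]{BL}. The dual norm then has the same two properties. For such a norm, $J$ denotes the derivative of $\frac12\|\cdot\|^2$, so $\|Jy\|=\|y\|$. In Hilbert space $J$ is the identity.

\begin{lem}[see \cite{BL,Xu}]\label{lem:J}
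Let $X$ be uniformly convex and uniformly smooth. Then $J$ is monotone and uniformly continuous on bounded sets. For all $R,r>0$ there is $\rho>0$ such that $\|y\|,\|z\|\le R$ and $\|y-z\|\ge r$ imply
\[
\tfrac12\|z\|^2-\tfrac12\|y\|^2-\ip{Jy}{z-y}\ge\rho,
\qquad \ip{Jy-Jz}{y-z}\ge\rho .
\]
\end{lem}

\begin{lem}\label{lem:nec}
Let $G$ be a monotone extension of $F$. For every measure $\mu$ and every $y$ in the domain of $G$,
\begin{equation}\label{eq:test}
\ip{u_\mu-G(y)}{y-x_\mu}\le\Cov\mu .
\end{equation}
Suppose also that $G$ is defined on a convex set $U$ containing the closed $\tau$-neighbourhood of $E$, and that $\|G(x)-G(y)\|\le\varepsilon/3$ for $x,y\in U$ with $\|x-y\|\le\tau$. Then
\begin{equation}\label{eq:scale}
\|u_\mu-u_\nu\|\le\varepsilon+\frac{\varepsilon}{\tau}\|x_\mu-x_\nu\|+\frac{\Cov\mu+\Cov\nu}{\tau}
\qquad\text{for all }\mu,\nu .
\end{equation}
\end{lem}

\begin{proof}
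Integrating $\ip{G(y)-F(x)}{y-x}\ge0$ against $\mu$ gives \eqref{eq:test}. Take $y=x_\mu+\tau z$ and maximize over unit vectors $z$. This gives
\[
\|u_\mu-G(x_\mu)\|\le\varepsilon/3+\Cov\mu/\tau .
\]
Subdividing $[x_\mu,x_\nu]$ gives $\|G(x_\mu)-G(x_\nu)\|\le\frac\varepsilon3(1+\|x_\mu-x_\nu\|/\tau)$, and \eqref{eq:scale} follows.
\end{proof}

We use the standard language of electrical networks \cite[Ch.~2]{LP}. A \emph{network} is a finite set $Z\subset X$ that meets $E$, with a conductance $c_e=c_{ij}=c_{ji}>0$ on every pair $e=\{i,j\}$ of distinct points of $Z$. Put $S=Z\cap E$ and $V=Z\setminus E$. We write $x$ for the identity map on $Z$.

Orient each edge arbitrarily. For a function $f$ on $Z$ set
\[
f_e=f_i-f_j,\qquad \hat f_e=\tfrac12(f_i+f_j),\qquad (Lf)_i=\sum_jc_{ij}(f_i-f_j).
\]
The product rule reads $(fg)_e=f_e\hat g_e+\hat f_eg_e$. The energy form is
\[
\En(f,g)=\sum_ec_e\ip{f_e}{g_e}=\sum_{i\in Z}\ip{(Lf)_i}{g_i}=\sum_{i\in Z}\ip{f_i}{(Lg)_i}.
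\]
For scalar or Hilbert-valued $f$ we write $\En(f)=\En(f,f)$. A function is \emph{harmonic} if $Lf=0$ on $V$. Harmonic functions are $\En$-orthogonal to functions that vanish on $S$.

A function $m:V\to[0,\infty)$ is a \emph{Hardy weight} if $\sum_Vm_i\varphi_i^2\le\En(\varphi)$ for every real $\varphi$ vanishing on $S$. We put $|m|=\sum_Vm_i$. The following test is classical.

\begin{lem}\label{lem:hardy}
If $0<\psi\le K$ on $Z$ and $L\psi\ge m\ge0$ on $V$, then $m/K$ is a Hardy weight.
\end{lem}

\begin{proof}
On each edge $\varphi_e^2\ge\psi_e(\varphi^2/\psi)_e$. Hence $\En(\varphi)\ge\sum_V(L\psi)_i\varphi_i^2/\psi_i$.
\end{proof}

\section{Proposed Method}\label{sec:method}

\begin{asm}\label{asm}
\begin{itemize}
\item[(a)] $X$ is uniformly convex and uniformly smooth.
\item[(b)] $F$ is monotone, and $\|x\|\le\frac12$ and $\|F(x)\|\le\frac12$ for all $x\in E$.
\end{itemize}
\end{asm}

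Part (b) gives $0\le q\le1$. We first extend $F$ to the points of one network.

\begin{alg}[Corrected harmonic extension]\label{alg}
Fix $\kappa\ge1$. Given a network:
\begin{enumerate}
\item Let $c_i=\sum_jc_{ij}$. For $i\in Z$, start at $i$ the random walk with transition probabilities $c_{ij}/c_i$, and let $\mu_i$ be the law of its first position in $S$. For $i\in S$ this is the point mass at $i$.
\item Set $\bar x_i=x_{\mu_i}$, $\bar u_i=u_{\mu_i}$ and $y_i=x_i-\bar x_i$.
\item Return $u_i=\bar u_i+\kappa Jy_i$.
\end{enumerate}
\end{alg}

The functions $\bar x$ and $\bar u$ are harmonic, while $y$ and $Jy$ vanish on $S$. So $u=F$ on $S$, $\|u_i\|\le\kappa(1+\|x_i\|)$, and
\begin{equation}\label{eq:split}
\En(u,x)=\beta+\kappa\,\En(Jy,y),\qquad\text{where }\beta:=\En(\bar u,\bar x).
\end{equation}
We also write $g_i=\Cov\mu_i$. This function vanishes on $S$.

The output need not be monotone, but an averaged inequality will be enough. A \emph{penalty} assigns to each pair $e$ of distinct points of $X$ an even, convex, continuous function $\Phi_e:X^*\to[0,\infty)$ that is bounded on bounded sets. It is \emph{admissible} for $\kappa$ if the output of Algorithm~\ref{alg} satisfies
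\[
\sum_ec_e\Phi_e(u_e)\le\En(u,x)\qquad\text{on every network}.
\]

\begin{rem}
The reduction of an extension problem to an inequality for reversible Markov chains follows Ball's approach to Lipschitz extension \cite{Ball}. The difficulty here is that $\En(u,x)$ does not see the skew part of $F$, so it can be tiny while $F$ varies a great deal. The penalty must be paid for by this quantity alone.
\end{rem}

\begin{lem}\label{lem:select}
Under Assumption~\ref{asm}, let $\Phi$ be admissible. Then $F$ has an extension $G:X\to X^*$ such that
\[
\ip{G(x)-G(z)}{x-z}\ge\Phi_{\{x,z\}}\big(G(x)-G(z)\big)\qquad\text{for all }x\ne z .
\]
In particular, $G$ is monotone.
\end{lem}

\begin{proof}
Let $\mathcal K$ be the set of all extensions $G$ with $\|G(x)\|\le\kappa(1+\|x\|)$. It is convex, and compact for pointwise weak convergence. The functions
\[
f_e(G)=\ip{G_e}{x_e}-\Phi_e(G_e)
\]
are bounded, concave and upper semicontinuous on $\mathcal K$. By compactness, it suffices to make them simultaneously nonnegative for the pairs in a finite set $Z$ that meets $E$.

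Suppose this is impossible. The vectors $(r_e)$ that satisfy $r_e\le f_e(G)$ for all $e$, for some $G\in\mathcal K$, form a closed convex set not containing $0$. Separation gives $c_e\ge0$ with $\sup_{\mathcal K}\sum_ec_ef_e<0$. Since the $f_e$ are bounded, we may take every $c_e>0$. Run Algorithm~\ref{alg} on this network, and extend its output by $F$ on $E$ and by $0$ elsewhere. We obtain an element of $\mathcal K$ with $\sum_ec_ef_e\ge0$, a contradiction.
\end{proof}

\section{Extension Analysis}\label{sec:analysis}

The central estimate says that $\beta$ controls the covariances $g_i$ against every Hardy weight. Its proof uses the argument behind Kac's moment formula \cite{FP}.

\begin{lem}\label{lem:cov}
Under Assumption~\ref{asm} we have $\beta\ge0$. For every Hardy weight $m$ and every $\delta\in(0,1]$,
\[
\sum_Vm_ig_i\le2\beta\log\frac4\delta+\frac\delta2|m| .
\]
\end{lem}

\begin{proof}
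Consider all paths $(a,i_1,\dots,i_n,b)$ with $n\ge1$, $a,b\in S$ and $i_1,\dots,i_n\in V$. Give such a path the weight
\[
\frac{c_{ai_1}c_{i_1i_2}\cdots c_{i_nb}}{c_{i_1}\cdots c_{i_n}},
\]
which is invariant under reversal. Let $N[\cdot]$ denote summation against these weights. On a path put $q=q(a,b)$ and $T=\sum_{k=1}^nm_{i_k}/c_{i_k}$.

The paths from $a$ to $b$ have total weight $N_{ab}=\sum_{i\in V}c_{ai}\mu_i(b)=N_{ba}$. For $a\in S$,
\[
(L\bar u)_a=\sum_{b\in S\setminus\{a\}}(c_{ab}+N_{ab})\big(F(a)-F(b)\big).
\]
Since $\beta=\sum_S\ip{(L\bar u)_a}{x_a}$, symmetrizing gives
\begin{equation}\label{eq:N1}
\beta\ge\tfrac12N[q]\ge0 .
\end{equation}
Next, cut a path at a visit to $i$ and reverse the first piece. Its weight is $c_i$ times the probabilities of two walks from $i$ to $S$. Therefore
\begin{equation}\label{eq:N2}
N[qT]=\sum_Vm_i\sum_{a,b}\mu_i(a)\mu_i(b)q(a,b)=2\sum_Vm_ig_i .
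\end{equation}

Let $P$ be the transition matrix restricted to $V$. The matrix $R_{ij}=\sum_{n\ge0}(P^n)_{ij}/c_j$ is the inverse of the restriction of $L$ to $V$. With $M=\operatorname{diag}(m)$, the Hardy property says $M\preceq R^{-1}$. Hence $0\preceq M^{1/2}RM^{1/2}\preceq I$.

For $k\ge1$, $T^k$ is at most $k!$ times the corresponding sum over nondecreasing $k$-tuples of times. Cutting at these times gives
\[
N[T^k]\le k!\sum_{j_1,\dots,j_k\in V}m_{j_1}R_{j_1j_2}m_{j_2}\cdots R_{j_{k-1}j_k}m_{j_k}\le k!\,|m| .
\]
It follows that $N[T\exp(T/2)]\le|m|\sum_{k\ge0}(k+1)2^{-k}=4|m|$.

Finally, $0\le q\le1$ implies $qT\le\lambda q+T\exp((T-\lambda)/2)$ for every $\lambda>0$. By \eqref{eq:N1} and \eqref{eq:N2},
\[
\sum_Vm_ig_i\le\lambda\beta+2\exp(-\lambda/2)|m| .
\]
Take $\lambda=2\log(4/\delta)$.
\end{proof}

\begin{lem}\label{lem:steep}
Under Assumption~\ref{asm}, let $F$ be barycentrically continuous and $\varepsilon>0$. There are $\delta,K>0$ such that on every network the set
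\[
W=\{e:\ \|\bar x_e\|\le\delta,\ \|\bar u_e\|>\varepsilon\}
\]
satisfies $\sum_{e\in W}c_e\le K\beta$.
\end{lem}

\begin{proof}
Take $\delta$ from the definition of barycentric continuity. Then every edge of $W$ has an end in $A=\{i:g_i>\delta\}\subset V$. Let $\rho$ be given by Lemma~\ref{lem:J} for the space $X^*$, with $R=1$ and $r=\varepsilon$. Put $m_i=\rho\sum_{e\in W,\,e\ni i}c_e$ for $i\in A$, and $m_i=0$ otherwise.

Let $\psi=1-\frac12\|\bar u\|^2\in(0,1]$, and let $J^*$ be the duality mapping of $X^*$. Since $\bar u$ is harmonic, for $i\in V$ we have
\[
(L\psi)_i=\sum_jc_{ij}\Big(\tfrac12\|\bar u_j\|^2-\tfrac12\|\bar u_i\|^2-\ip{\bar u_j-\bar u_i}{J^*\bar u_i}\Big)\ge m_i .
\]
So $m$ is a Hardy weight. Lemma~\ref{lem:cov} gives $\delta|m|\le2\beta\log(4/\delta)+\delta|m|/2$. Hence
\[
\sum_Wc_e\le\frac{|m|}\rho\le\frac{4\log(4/\delta)}{\rho\delta}\,\beta .\qedhere
\]
\end{proof}

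\begin{thm}\label{thm:main}
Let $X$ be superreflexive, $E\subset X$ bounded and $F:E\to X^*$ monotone. The following are equivalent:
\begin{itemize}
\item[\rm(a)] $F$ has a monotone extension $G:X\to X^*$ that is uniformly continuous on bounded sets;
\item[\rm(b)] $F$ is bounded and barycentrically continuous.
\end{itemize}
\end{thm}

\begin{proof}
Assume (a). A uniformly continuous mapping on a ball is bounded. By Lemma~\ref{lem:nec}, for every $\varepsilon$ there is $\tau$ such that \eqref{eq:scale} holds. This gives (b).

Assume (b). Both statements are unchanged by renorming and rescaling, so we may suppose that Assumption~\ref{asm} holds. Fix any $\kappa\ge1$. For $k\ge1$, let $\delta_k$ and $W_k$ be given by Lemma~\ref{lem:steep} with $\varepsilon=1/k$. Let $\Pi_k$ be the set of pairs of points of norm at most $k$ whose distance is at most $\delta_k/2$.

Run Algorithm~\ref{alg} on a network, and consider an edge $e\in\Pi_k\setminus W_k$ with $\|u_e\|>2/k$. There are two cases.

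\noindent\textbf{Case 1:} $\|\bar x_e\|>\delta_k$. Then $\|y_e\|>\delta_k/2$.

\noindent\textbf{Case 2:} $\|\bar u_e\|\le1/k$. Then $\|(Jy)_e\|>1/(k\kappa)$.

At both ends of $e$ we have $\|y\|\le k+1$. In either case Lemma~\ref{lem:J} gives $\ip{(Jy)_e}{y_e}\ge\rho_k$, with $\rho_k>0$ independent of the network. So these edges have total conductance at most $\En(Jy,y)/\rho_k$. The edges of $W_k$ are controlled by Lemma~\ref{lem:steep}, and $\|u_e\|\le2\kappa(k+1)$ on $\Pi_k$. By \eqref{eq:split} there is $K_k\ge1$, independent of the network, such that
\[
\sum_{e\in\Pi_k}c_e\big(\|u_e\|-2/k\big)_+\le K_k\,\En(u,x).
\]
Consequently the penalty
\begin{equation}\label{eq:Phi}
\Phi_e(v)=\sum_{k:\ e\in\Pi_k}\frac{(\|v\|-2/k)_+}{2^kK_k}
\end{equation}
is admissible. Let $G$ be the monotone extension given by Lemma~\ref{lem:select}. If $e\in\Pi_k$ and $\|G_e\|>4/k$, then
\[
\frac{\|G_e\|}{2^{k+1}K_k}\le\Phi_e(G_e)\le\|G_e\|\,\|x_e\| .
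\]
Thus $\|G_e\|\le4/k$ for every sufficiently close pair in the ball of radius $k$. Since $k$ is arbitrary, (a) follows.
\end{proof}

We now turn to the quantitative problem in Hilbert space. It needs a finer version of Lemma~\ref{lem:steep}. The idea is to double the conductances of the steep edges. This hardly moves $\bar x$, so by \eqref{eq:scale} it hardly moves $\bar u$. We deduce that those edges carry little energy.

\begin{lem}\label{lem:fine}
There is an absolute constant $c_0\in(0,1]$ with the following property. Let $X$ be a Hilbert space, let Assumption~\ref{asm} hold, and let \eqref{eq:scale} hold for some $\varepsilon,\tau\in(0,1]$. Put
\[
\lambda=2\log\frac4{\varepsilon\tau},\qquad\theta=\frac{c_0\tau}\lambda .
\]
Then on every network the set $W=\{e:\|\bar u_e\|>4\varepsilon,\ \|\bar x_e\|\le\theta\|\bar u_e\|\}$ satisfies
\[
\theta\sum_{e\in W}c_e\|\bar u_e\|^2\le\beta .
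\]
\end{lem}

\begin{proof}
For $e=\{i,j\}\in W$ we have $\|\bar u_e\|\le1$ and $\|\bar x_e\|\le\tau$. So \eqref{eq:scale} gives $\|\bar u_e\|\le2\varepsilon+(g_i+g_j)/\tau$, and therefore
\begin{equation}\label{eq:W}
4\varepsilon<\|\bar u_e\|\le2(g_i+g_j)/\tau .
\end{equation}
Hence $e$ has an end in $A=\{i:g_i>\varepsilon\tau\}\subset V$.

\medskip\noindent\textbf{Step 1: a cutoff and a Hardy weight.}
Let $\zeta=1$ on $A$, $\zeta=0$ on $S$, and $L\zeta=0$ on $V\setminus A$. Then $0\le\zeta\le1$, $L\zeta\ge0$ on $A$, and $\sum_AL\zeta=\En(\zeta)$. By Lemma~\ref{lem:hardy} with $\psi=1+\zeta$, the restriction of $L\zeta/2$ to $V$ is a Hardy weight. Lemma~\ref{lem:cov} with $\delta=\varepsilon\tau$ yields
\begin{equation}\label{eq:cap}
\varepsilon\tau\,\En(\zeta)\le4\lambda\beta .
\end{equation}
For $i\in V$ define
\[
m_i=\sum_{e\ni i}c_e\big(\zeta_e^2+\hat\zeta_e^2\|\bar u_e\|^2\big).
\]
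Expand $\En(\zeta^2\bar u,\bar u)=0$ by the product rule, and use $\|\bar u\|\le\frac12$ and $\frac12(\zeta_i^2+\zeta_j^2)\ge\hat\zeta_e^2$. We get
\[
\sum_ec_e\hat\zeta_e^2\|\bar u_e\|^2\le\sum_ec_e\hat\zeta_e|\zeta_e|\,\|\bar u_e\| .
\]
By Cauchy--Schwarz the left side is at most $\En(\zeta)$. So $|m|\le4\En(\zeta)$.

We have $L(\|f\|^2)_i=2\ip{f_i}{(Lf)_i}-\sum_{e\ni i}c_e\|f_e\|^2$ for every $f$, and $(1-\zeta)L\zeta=0$ on $V$. Hence $\psi=3-\|\bar u\|^2-(1-\zeta)^2$ satisfies $L\psi\ge m$ on $V$, and $m/3$ is a Hardy weight. Lemma~\ref{lem:cov} and \eqref{eq:cap} now give
\begin{equation}\label{eq:m}
\varepsilon\tau|m|\lesssim\lambda\beta,\qquad\sum_Vm_ig_i\lesssim\lambda\beta .
\end{equation}

Let $W_0$ consist of the edges of $W$ with $\zeta<\frac12$ at one end. On them $\zeta_e^2>\frac14$. By \eqref{eq:W} and \eqref{eq:m},
\begin{equation}\label{eq:W0}
\sum_{W_0}c_e\|\bar u_e\|^2\le\frac8\tau\sum_Vm_ig_i\lesssim\frac{\lambda\beta}\tau .
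\end{equation}

\medskip\noindent\textbf{Step 2: doubling the remaining edges.}
Let $\En_1$ be the part of $\En$ carried by $W_1=W\setminus W_0$, and put $Y=\En_1(\bar u)$. Then $\En_1(\bar x)\le\theta^2Y$. Double the conductances on $W_1$, and mark the objects of the new network by primes. Thus $\En'=\En+\En_1\ge2\En_1$.

The differences $w=\bar u'-\bar u$ and $\xi=\bar x'-\bar x$ vanish on $S$. By harmonicity,
\[
\En'(w)=-\En_1(\bar u,w)\le\big(Y\En'(w)/2\big)^{1/2},
\]
so $\En'(w)\le Y/2$ and $\En_1(w)\le Y/4$. The same argument applies to $\xi$. Hence
\begin{equation}\label{eq:pert}
\En_1(\bar u,\bar u')=Y-\En'(w)\ge Y/2,\qquad\En'(\xi)\le\theta^2Y/2 .
\end{equation}
Moreover,
\begin{equation}\label{eq:beta}
\beta'=\En'(\bar u',\bar x)=\beta+\En_1(\bar u',\bar x)\le\beta+2\theta Y .
\end{equation}

\medskip\noindent\textbf{Step 3: bounding $Y$ by the values of $w$.}
Fix $\chi\in C^2[0,1]$ with $\chi(0)=\chi'(0)=0$ and $\chi=1$ on $[\frac12,1]$. The function $\eta=\chi(\zeta)$ vanishes on $S$ and equals $1$ at both ends of each edge of $W_1$. Also $|\eta_e|\lesssim\hat\zeta_e|\zeta_e|$. Since $\chi'(\zeta)L\zeta=0$ on $V$, Taylor's formula gives $|L\eta|\lesssim m$ on $V$.

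By harmonicity, $\En'(\eta\bar u,\bar u')$, $\En(\eta\bar u,\bar u)$ and $\En(\eta w,\bar u)$ all vanish. With the product rule, this gives
\begin{align*}
\En_1(\bar u,\bar u')&=\En(\eta w,\bar u)-\En(\eta\bar u,w)\\
&=2\sum_ec_e\eta_e\ip{\hat w_e}{\bar u_e}-\sum_V(L\eta)_i\ip{\bar u_i}{w_i} .
\end{align*}
Using \eqref{eq:pert} and $|\eta_e|\,\|\bar u_e\|\lesssim\zeta_e^2+\hat\zeta_e^2\|\bar u_e\|^2$, we conclude that
\begin{equation}\label{eq:Y}
Y\lesssim\sum_Vm_i\|w_i\| .
\end{equation}

\medskip\noindent\textbf{Step 4: conclusion.}
Inequality \eqref{eq:scale} for $\mu_i$ and $\mu_i'$ implies
\[
\|w_i\|\le2\varepsilon+\frac{\|\xi_i\|^2}{\tau^2}+\frac{g_i+g_i'}\tau .
\]
Because $\En'\ge\En$, the weight $m/3$ is also a Hardy weight for the new network. Applied to the coordinates of $\xi$, this and \eqref{eq:pert} give $\sum m_i\|\xi_i\|^2\lesssim\theta^2Y$. Lemma~\ref{lem:cov}, \eqref{eq:m} and \eqref{eq:beta} give $\sum m_ig_i'\lesssim\lambda\beta+\lambda\theta Y$. Substituting in \eqref{eq:Y},
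\[
Y\lesssim\frac{\lambda\beta}\tau+\Big(\frac{\theta^2}{\tau^2}+\frac{\lambda\theta}\tau\Big)Y
\le\frac{\lambda\beta}\tau+2c_0Y .
\]
For small $c_0$ we get $Y\lesssim\lambda\beta/\tau$. With \eqref{eq:W0}, this gives $\theta\sum_Wc_e\|\bar u_e\|^2\lesssim c_0\beta$. Decreasing $c_0$ once more completes the proof.
\end{proof}

\begin{thm}\label{thm:quant}
Let $X=H$ be a Hilbert space, let Assumption~\ref{asm} hold, and let \eqref{eq:scale} hold for some $\varepsilon,\tau\in(0,1]$. Then $F$ has a monotone extension $G:H\to H$ with
\begin{equation}\label{eq:quant}
\|G(x)-G(z)\|\le8\varepsilon+\frac{C_0}\tau\log\Big(\frac4{\varepsilon\tau}\Big)\|x-z\|\qquad\forall x,z\in H,
\end{equation}
where $C_0$ is absolute. If $F$ is also barycentrically continuous, then $G$ can in addition be chosen uniformly continuous on bounded sets.
\end{thm}

\begin{proof}
Let $1\le\kappa\le1/\theta$. The output of Algorithm~\ref{alg} satisfies
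\[
\|u_e\|-4\varepsilon-\frac{\|x_e\|}\theta\le\Big(\|\bar u_e\|-4\varepsilon-\frac{\|\bar x_e\|}\theta\Big)+\frac{2\|y_e\|}\theta .
\]
The bracket can be positive only on $W$. By Lemma~\ref{lem:fine} and \eqref{eq:split},
\[
\sum_ec_e\Big(\|u_e\|-4\varepsilon-\frac{\|x_e\|}\theta\Big)_+^2
\le\frac{2\beta}\theta+\frac{8\En(y)}{\theta^2}\le\frac8{\kappa\theta^2}\En(u,x).
\]
So the penalty $\Psi_e(v)=\frac{\kappa\theta^2}8(\|v\|-4\varepsilon-\|x_e\|/\theta)_+^2$ is admissible. For $0<a\le1$,
\begin{equation}\label{eq:impl}
a\Psi_e(v)\le\ip{v}{x_e}\quad\Longrightarrow\quad\|v\|\le8\varepsilon+\frac{32\|x_e\|}{a\kappa\theta^2}.
\end{equation}
Indeed, either $\|v\|\le8\varepsilon+2\|x_e\|/\theta$, or $\Psi_e(v)\ge\kappa\theta^2\|v\|^2/32$.

Take $\kappa=1/\theta$ and apply Lemma~\ref{lem:select} to $\Psi$. This gives \eqref{eq:quant}. For the last assertion apply it to $(\Psi+\Phi)/2$, where $\Phi$ is the penalty \eqref{eq:Phi} for the same $\kappa$.
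\end{proof}

\begin{cor}\label{cor:holder}
Let $X=H$ be a Hilbert space, let Assumption~\ref{asm} hold, and let $0<\alpha\le1$. Suppose that for some $M$ and all $\mu,\nu$,
\begin{equation}\label{eq:holder}
\|u_\mu-u_\nu\|\le M\Big(\|x_\mu-x_\nu\|^\alpha+(\Cov\mu+\Cov\nu)^{\alpha/(1+\alpha)}\Big).
\end{equation}
Then $F$ has a monotone extension that is $\gamma$-H\"older on bounded sets for every $0<\gamma<\alpha/(\alpha+2)$. Conversely, if $F$ has a monotone extension that is $\alpha$-H\"older on bounded sets, then \eqref{eq:holder} holds for some $M$.
\end{cor}

\begin{proof}
Inequality \eqref{eq:holder} implies \eqref{eq:scale} with $\varepsilon=2^{-k}$ and $\tau=b\,2^{-k/\alpha}$ for all $k\ge1$, where $b=b(M,\alpha)>0$. Let $\Psi^{(k)}$ be the corresponding penalties for $\kappa=1$. The sum $\sum_k\Psi^{(k)}/(2k^2)$ is admissible. By Lemma~\ref{lem:select} and \eqref{eq:impl}, some monotone extension satisfies
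\[
\|G(x)-G(z)\|\le8\cdot2^{-k}+M'k^42^{2k/\alpha}\|x-z\|\qquad\text{for all }k,
\]
with $M'=M'(M,\alpha)$. Optimizing in $k$ gives the first claim.

For the converse, \eqref{eq:test} gives $\|u_\mu-G(x_\mu)\|\le M''\tau^\alpha+\Cov\mu/\tau$ for some $M''$ and all $\tau\in(0,1]$. Optimize in $\tau$.
\end{proof}

\section{Applications and Examples}\label{sec:ex}

On a compact domain the criterion becomes an exact consistency condition. Call $N\subset E$ \emph{skew} if $q=0$ on $N\times N$. For $E$ compact and $F$ continuous and monotone, \eqref{eq:bary} and \eqref{eq:test} make sense for Borel probability measures. Such a measure has $\Cov\mu=0$ exactly when its support is skew.

\begin{thm}\label{thm:compact}
Let $X$ be superreflexive, $E$ compact, and $F$ continuous and monotone. The following are equivalent:
\begin{itemize}
\item[\rm(a)] $F$ has a monotone extension to $X$ that is uniformly continuous on bounded sets;
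\item[\rm(b)] $F$ has a continuous monotone extension to $X$;
\item[\rm(c)] $x_\mu=x_\nu$ implies $u_\mu=u_\nu$ for Borel probability measures $\mu,\nu$ with skew supports.
\end{itemize}
If $X=\mathbb R^d$, these hold if and only if {\rm(b)} holds for the restriction of $F$ to every set of at most $d+1$ points.
\end{thm}

\begin{proof}
Clearly (a) implies (b). Under (b), let $y$ approach $x_\mu$ from every direction in \eqref{eq:test}. If $\Cov\mu=0$ this gives $u_\mu=G(x_\mu)$, and (c) follows.

The Borel probability measures on $E$ form a compact metrizable space under weak convergence. On it, $\Cov\mu$ is continuous and $x_\mu,u_\mu$ are norm continuous. So (c) implies \eqref{eq:crit}, and Theorem~\ref{thm:main} gives (a).

Now let $X=\mathbb R^d$, and suppose that $\mu,\nu$ violate (c). Then
\[
\iint q\,d\mu\,d\nu=\Cov\mu+\Cov\nu+\ip{u_\mu-u_\nu}{x_\mu-x_\nu}=0 .
\]
So the union $N$ of the two supports is skew, and $F$ agrees with no affine map on $N$. Choose an affine basis $a_0,\dots,a_k\in N$ of the affine hull of $N$. Let $T$ be the affine map on this hull with $Ta_j=F(a_j)$, and pick $a\in N$ with $Ta\ne F(a)$.

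The quadratic form of the linear part of $T$ vanishes on all $a_i-a_j$, so it vanishes identically. Therefore $\ip{F(a)-Ta}{a-a_j}=q(a,a_j)=0$ for every $j$, which forces $k<d$. The set $\{a,a_0,\dots,a_k\}$ thus has at most $d+1$ points. It carries an affine dependence that $F$ does not respect. The normalized positive and negative parts of this dependence violate (c).
\end{proof}

For $d\ge2$ the number $d+1$ cannot be lowered. Take the $d$ vertices of a simplex in a hyperplane $n^\perp$, together with its centroid. Let $F=0$ at the vertices and $F=n$ at the centroid. Then (c) fails. On any $d$ of these points, $F(x)=\ell(x)n$ for an affine function $\ell$, and $x\mapsto\ell(x)n-\ip nx\nabla\ell$ is a monotone affine extension.

We now return to feasible sets. A bounded closed convex set $C$ has the \emph{extension property} if every uniformly continuous monotone $F:C\to X^*$ satisfies Theorem~\ref{thm:main}(a). It is \emph{uniformly convex} if for each $r>0$ there is $\rho(r)>0$ such that $C$ contains the ball of radius $\rho(r)$ about $(x+z)/2$ whenever $x,z\in C$ and $\|x-z\|\ge r$.

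\begin{thm}\label{thm:sets}
Let $C$ be a nonempty bounded closed convex set in a superreflexive space.
\begin{itemize}
\item[\rm(a)] If $C$ is uniformly convex, then it has the extension property.
\item[\rm(b)] If $C$ is compact, then it has the extension property if and only if every nonzero $f\in X^*$ attains its maximum over $C$ at only one point.
\end{itemize}
\end{thm}

\begin{proof}
Let $F$ be monotone on $C$ with modulus of continuity $\omega$, and let $D=\operatorname{diam}C$. By convexity, $\omega(D)<\infty$. Given $\mu$, put
\[
f=u_\mu-F(x_\mu),\qquad h(x)=\sup_{z\in C}\ip f{z-x}\ge0\quad(x\in C).
\]
Apply \eqref{eq:test} at $y=x_\mu+t(z-x_\mu)$ and take the supremum over $z\in C$. We get
\begin{equation}\label{eq:depth}
\int h\,d\mu=h(x_\mu)\le\frac{\Cov\mu}t+D\omega(tD),\qquad0<t\le1 .
\end{equation}
So $h(x_\mu)\to0$, uniformly in $\mu$, as $\Cov\mu\to0$.

(a) Let $\pi$ be the $\mu$-measure of the set where $\|x-x_\mu\|\ge r$. On this set $\rho(r)\|f\|\le\frac12(h(x)+h(x_\mu))$. Integrating gives $\rho(r)\|f\|\pi\le h(x_\mu)$. Also $\|f\|\le\omega(r)+\omega(D)\pi$ and $\|f\|\le\omega(D)$. Hence
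\[
\|f\|^2\le\omega(D)\big(\omega(r)+h(x_\mu)/\rho(r)\big)\qquad\text{for every }r>0 .
\]
Thus $u_\mu-F(x_\mu)\to0$ uniformly as $\Cov\mu\to0$. This gives \eqref{eq:crit}, and Theorem~\ref{thm:main} applies.

(b) Suppose that maximizers are unique, and let $\mu$ be a Borel probability measure with $\Cov\mu=0$. By \eqref{eq:depth}, $\mu$ is carried by the maximizers of $f$. If $f\ne0$, then $\mu$ is a point mass, which gives $f=0$. So $u_\mu=F(x_\mu)$, and Theorem~\ref{thm:compact} applies.

Conversely, suppose that some $f\ne0$ is maximized at two points $a\ne b$. Define $h$ from this $f$ as above. Choose $g\in X^*$ with $\ip g{a-b}=2$, and put
\[
s(x)=\ip g{x-\tfrac12(a+b)},\qquad F(x)=2h(x)s(x)\,g+s(x)^2f .
\]
This $F$ is Lipschitz on $C$, and it is monotone by \eqref{eq:box}. The set $\{a,b\}$ is skew, $F(a)=F(b)=f$, and $F(\frac12(a+b))=0$. So Theorem~\ref{thm:compact}(c) fails.
\end{proof}

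\begin{rem}
Balls in Hilbert space and in $L^p$, $1<p<\infty$, have the extension property. So does the ellipsoid $\{x\in\ell^2:\sum n^2x_n^2\le1\}$, although its interior is empty. On these sets, assuming that the cost operator is globally monotone and uniformly continuous on bounded sets loses no generality. On every polytope of dimension at least two it does lose generality.
\end{rem}

Finally we show that the coefficient $1/\tau$ in \eqref{eq:quant} is necessary, although the hypothesis \eqref{eq:scale} has the smaller coefficient $\varepsilon/\tau$. The covering graph in the proof and its Hamming metric come from Arzhantseva, Guentner and \v Spakula \cite{AGS}.

\begin{thm}\label{thm:sharp}
There are absolute constants $p_0>0$ and $C_1\ge1$ with the following property. For $0<\delta\le p\le p_0$ there are a Euclidean space $H$, a finite set $E\subset H$ and a mapping $F$ satisfying Assumption~\ref{asm} such that:
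\begin{itemize}
\item[\rm(a)] $\|u_\mu-u_\nu\|\le C_1\|x_\mu-x_\nu\|+C_1\frac p\delta(\Cov\mu+\Cov\nu)$ and $\Cov\mu\le\delta$ for all $\mu,\nu$;
\item[\rm(b)] for every monotone extension $G:H\to H$ there are $x,z$ with $\|x-z\|\le3\delta$ and $\|G(x)-G(z)\|\ge p/50$.
\end{itemize}
\end{thm}

\begin{proof}
Let $r=\sqrt{1-p^2}$. Choose integers $D\ge(p\delta)^{-2}$, $R$ with $r^{R-2}\le p^{10}$, and $n\ge10(R+1)p^{-2}$.

\medskip\noindent\textbf{Step 1: the graph.}
Take a finite $(D+1)$-regular graph of girth at least $n$ \cite{ES}. Passing to its bipartite double cover, we may assume that it has a perfect matching. Consider the pairs $(v,\Omega)$, where $v$ is a vertex and $\Omega$ is a set of edges. For every edge $vv'$, join $(v,\Omega)$ to $(v',\Omega\triangle\{vv'\})$. Let $\mathcal G$ be one connected component of the resulting graph. It is $(D+1)$-regular, has girth at least $n$, and inherits a perfect matching $s\leftrightarrow\sigma s$.

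For $s=(v,\Omega)$ and $t=(v',\Omega')$ in $\mathcal G$, put $h(s,t)=|\Omega\triangle\Omega'|$. Then $h\le\dist$. Suppose $h(s,t)<n$. The edge set $\Omega\triangle\Omega'$ then has no cycle, and its vertices of odd degree are $v,v'$ (none if $v=v'$). So it is a path from $v$ to $v'$, and $\dist(s,t)=h(s,t)$. Hence
\[
\min(h,n)=\min(\dist,n).
\]
Take tensor products of two unit vectors with inner product $r$, with one factor for each edge of the base graph. This gives unit vectors $\Gamma_s$ in a Euclidean space $H_1$ such that $\ip{\Gamma_s}{\Gamma_t}=r^{h(s,t)}$.

Let $(Af)_s$ be the mean of $f$ over the $D$ neighbours of $s$ other than $\sigma s$. Define
\[
b_s=\tfrac12(\Gamma_s+\Gamma_{\sigma s}),\qquad a_s=b_s+\frac{b_s-(Ab)_s}p .
\]
As $t$ runs over these neighbours, the vectors $\Gamma_t-r\Gamma_s$ are pairwise orthogonal and of norm $O(p)$. The same holds for the vectors $\Gamma_{\sigma t}-r^2\Gamma_s$. Hence $(Ab)_s=\Gamma_s+O(p^2)$. Since $\|\Gamma_{\sigma s}-\Gamma_s\|\le\sqrt2\,p$, we obtain
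\begin{equation}\label{eq:a}
a_s=\Gamma_s+\frac{\Gamma_{\sigma s}-\Gamma_s}{2p}+O(p),\qquad\|a_s\|\le2 .
\end{equation}
Let $H_2$ have an orthonormal basis indexed by the matching edges. Let $v_s$ be the basis vector of $\{s,\sigma s\}$, signed so that $v_{\sigma s}=-v_s$.

\medskip\noindent\textbf{Step 2: a scalar approximation.}
We claim that for each unit vector $z\in H_2$ there is $\varphi\in H_1$ with
\begin{equation}\label{eq:approx}
\|\varphi\|\le3,\qquad\ip\varphi{a_s}=\ip z{v_s}+O(p)\quad\text{for all }s .
\end{equation}
Put $f(s)=\ip z{v_s}$, and call a matching edge \emph{heavy} if $|f|>p$ on it. There are fewer than $p^{-2}$ heavy edges. Let $\mathcal T$ be the subgraph induced by the vertices within distance $R$ of an end of a heavy edge. Its components have diameter at most $(2R+2)p^{-2}$. By the choice of $n$, they are trees whose path metric equals $h$.

Root each component. For a non-root vertex $t$ with parent $t^-$, put $\psi_t=(\Gamma_t-r\Gamma_{t^-})/p^2$. For $s$ in the same component, $\ip{\psi_t}{\Gamma_s}$ equals $r^{\dist(t,s)}$ if $s$ is $t$ or a descendant of $t$, and equals $0$ otherwise. So the $\psi_t$ of one component are orthogonal and have norm $1/p$.

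Set $\phi=0$ at the roots, and define $\phi(t)=r\phi(t^-)+k_t$ recursively by these rules:
\begin{itemize}
\item if $t$ is the child end of a heavy edge, $k_t=2pf(t^-)$;
\item if $t$ is the parent end of a heavy edge, $k_t$ minimizes $|\phi(t)|$ subject to $|k_t|\le2p|f(t)|$;
\item otherwise $k_t=0$.
\end{itemize}
By induction $|\phi|\le2p$. Indeed, the second rule leaves $|\phi(t)|\le2p-2p|f(t)|$, which makes room for the jump prescribed by the first. Also $\sum k_t^2\le8p^2$.

Let $\varphi=\sum_tk_t\psi_t$. It has at most $2p^{-2}$ nonzero terms, and $|k_t|\le2p$. By the choice of $R$, the products between terms of different components sum to $O(p^4)$. So $\|\varphi\|\le3$. In the same way,
\[
\ip\varphi{\Gamma_s}=\phi(s)+O(p^3)\quad\text{for }s\in\mathcal T,
\]
and $\ip\varphi{\Gamma_s}=O(p^3)$ if $s$ is at distance at least $R$ from all ends of heavy edges.

A matching edge either lies in $\mathcal T$, or is not heavy and has both ends of the latter kind. In both cases
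\[
\ip\varphi{\Gamma_s}=O(p),\qquad\ip\varphi{\Gamma_{\sigma s}-\Gamma_s}=2pf(s)+O(p^2).
\]
With \eqref{eq:a}, this proves \eqref{eq:approx}.

\medskip\noindent\textbf{Step 3: the data.}
By \eqref{eq:approx}, all real weights $\ell_s$ satisfy
\begin{equation}\label{eq:lin}
\Big\|\sum\ell_sv_s\Big\|\le3\Big\|\sum\ell_sa_s\Big\|+O(p)\sum|\ell_s| .
\end{equation}
In particular $\|a_s-a_t\|\ge\frac13$ for $s\ne t$, if $p_0$ is small. In $H=H_1\oplus H_2$ define
\[
F(a_s,0)=(\delta a_s,v_s).
\]
Then $q=\delta\|a_s-a_t\|^2$, so $F$ is monotone and $\Cov\mu\le4\delta$. For independent $s\sim\mu$ and $t\sim\nu$,
\[
\|\mu-\nu\|_1\le2\,\mathbb P(s\ne t)\le18\,\mathbb E\|a_s-a_t\|^2
=18\Big(\|x_\mu-x_\nu\|^2+\frac{\Cov\mu+\Cov\nu}\delta\Big).
\]
Together with \eqref{eq:lin} and $\|x_\mu-x_\nu\|\le4$, this gives the first inequality in (a).

\medskip\noindent\textbf{Step 4: the obstruction.}
Let $G$ be a monotone extension, and let $\omega$ be the supremum of $\|G(x)-G(z)\|$ over $\|x-z\|\le24\delta$. We show that $\omega\ge p/4$, and may assume $\omega<\infty$.

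Put $z_s=(b_s,12\delta v_s)$. Add the monotonicity inequalities for $z_s,z_t$ over all non-matching edges, with weight $1/D$. Add also those for $z_s$ and $(a_s,0)$ over all $s$, with weight $p$. The coefficient of $G(z_s)$ in the sum is
\[
z_s-(Az)_s+p\big(z_s-(a_s,0)\big)=12\delta\big(0,\ (1+p)v_s-(Av)_s\big).
\]
The remaining term for $s$ is $-p\delta\ip{a_s}{b_s-a_s}-12p\delta\le-6p\delta$. Hence
\[
\frac p2\le\frac1{|\mathcal G|}\sum_s\big\langle G(z_s),\ \big(0,\,(1+p)v_s-(Av)_s\big)\big\rangle .
\]
Pair $s$ with $\sigma s$. Since $\|z_s-z_{\sigma s}\|=24\delta$ and $v_{\sigma s}=-v_s$, the terms with $v_s$ contribute at most $(1+p)\omega/2$. Next, $\|(Av)_s\|=D^{-1/2}\le p\delta$. Subdividing the segment from $(a_s,0)$ to $z_s$ gives $\|G(z_s)\|\le2+\omega/\delta$. Therefore
\[
p/2\le(1+p)\omega/2+2p\delta+p\omega,
\]
and $\omega\ge p/4$ for small $p_0$.

Finally divide all points and values by $10$. Then Assumption~\ref{asm}, (a) and (b) hold.
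\end{proof}

\begin{rem}\label{rem:sharp}
(a) Let $\varepsilon\le p_0/800$ and $\tau\le\varepsilon/C_1$, and take $p=800\varepsilon$ and $\delta=C_1p\tau$. The data of Theorem~\ref{thm:sharp} satisfy \eqref{eq:scale}. If a monotone extension obeys $\|G(x)-G(z)\|\le8\varepsilon+K\|x-z\|$, then $K\ge1/(300C_1\tau)$. In this range, Theorem~\ref{thm:quant} is therefore optimal up to the logarithm.

(b) Take $\delta=p^{1+1/\alpha}$. The data then satisfy \eqref{eq:holder} with $M$ independent of $p$. For $\gamma>\alpha/(\alpha+1)$, the $\gamma$-H\"older constants of all their monotone extensions tend to infinity as $p\to0$. So a dimension-free estimate must lose in the exponent. In particular, \eqref{eq:holder} with $\alpha=1$ does not control the Lipschitz constant of a monotone extension.
\end{rem}

\section{Final Remarks}\label{sec:final}

For bounded data in a superreflexive space, the failure of \eqref{eq:crit} is the only obstruction to a monotone extension that is uniformly continuous on bounded sets. This identifies exactly when a cost operator given on a bounded feasible set satisfies the global hypotheses commonly imposed for inertial methods.

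The extension is obtained by compactness, and we do not give an efficient way to evaluate it. Three further questions remain open. The first is the case of unbounded domains, where Lemma~\ref{lem:cov} does not apply because $q$ may be unbounded. The second is whether the logarithm in \eqref{eq:quant} is needed. The third is the best dimension-free H\"older exponent under \eqref{eq:holder}, which lies between $\alpha/(\alpha+2)$ and $\alpha/(\alpha+1)$.

\end{document}
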